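\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}

\title{The tight Markov inequality for sums of conditionally\\ decreasing discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Let $S_n$ be the sum of $n$ random variables over $\{0,1,2,\ldots\}$, each with a decreasing density conditional on the past. For all positive integers $n$ and $a$, an explicit recursion gives the largest $K_n(a)$ for which
\[
\prob(S_n\ge a)\le \frac{\mean[S_n]}{K_n(a)}
\]
always holds, along with examples that attain equality. Huber's inequality is the case $K_1(a)=2a-1$. For $a\ge2$, the gain over Markov's inequality is
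\[
K_n(a)-a=\Theta\left(a\,2^{-n}\min\{n,\ln a\}\right).
\]
Its leading term as $n\to\infty$ is found uniformly in $a$, and has a Gaussian transition at $n=2\ln a$. For integer valued martingales that start at $0$ and have $n\ge2$ conditionally unimodal increments, the best denominator in Chebyshev's inequality at an integer $a\ge2$ is $a^2(1+\Theta(\rho(a)^n))$, for an explicit $\rho(a)\in[1/5,1/3)$.

\section{Introduction}

Information about the shape of a density improves the classical tail bounds by a constant factor. For continuous random variables this goes back to Gauss (1823) and to Vysochanskii and Petunin (see Pukelsheim 1994). More recent bounds appear in (Huber 2019; Ion, Klaassen, and van den Heuvel 2022; Grechuk and Zabarankin 2026). Motivated by randomized algorithms, Huber (2021) obtained a factor close to one half for discrete random variables.

These results concern a single draw. An algorithm usually runs in stages, and what is known is the shape of each stage given the earlier ones. This work determines how much of the improvement survives $n$ stages. Throughout, the density of a discrete $X$ is $i\mapsto\prob(X=i)$, and increasing and decreasing are meant in the weak sense.

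\subsection{A typical problem}

Here is a small instance.

\begin{quote}
Let $X_1$ be uniform over $\{0,1,2\}$. If $X_1=1$, let $X_2$ be uniform over $\{0,1\}$, and otherwise let $X_2=0$. Bound $\prob(X_1+X_2\ge2)$ using the mean of the sum.
\end{quote}

The probability is $1/2$ and the mean is $7/6$, so Markov's inequality gives $7/12$. For a single stage, Theorem 2 of (Huber 2021) does much better.

\begin{lemma}\label{huber}
If $X$ has a decreasing density over $\{0,1,2,\ldots\}$ and $a$ is a positive integer, then $\prob(X\ge a)\le\mean[X]/(2a-1)$.
\end{lemma}

The same paper proves that an integer valued $W$ with unimodal density and finite variance satisfies $\prob(|W-\mean[W]|\ge a)\le(\var(W)+1/12)/(2(a-1/2)^2)$.

Both stages in the problem have decreasing densities, yet the denominator $2a-1$ would give the false bound $7/18$. So part of the improvement is lost. If only the marginal densities are assumed decreasing, all of it is lost: for $X$ uniform over $\{0,\ldots,a\}$, the sum of $X$ and $a-X$ attains Markov's bound.

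Call a sequence $X_1,\ldots,X_n$ over $\{0,1,2,\ldots\}$ \emph{conditionally decreasing} if it is adapted to a filtration $(\mathcal F_k)$ and, almost surely,
\[
\prob(X_k=i+1\mid\mathcal F_{k-1})\le\prob(X_k=i\mid\mathcal F_{k-1})\qquad\text{for all } k \text{ and all } i\ge0.
\]
Write $S_k=X_1+\cdots+X_k$. Let $K_n(a)$ be the largest $K$ such that $K\,\prob(S_n\ge a)\le\mean[S_n]$ for every such sequence. Markov's inequality, and the example where $X_1$ is uniform over $\{0,\ldots,2a-1\}$ and the other terms vanish, give $a\le K_n(a)\le 2a-1$. Three questions remain.

\begin{enumerate}
\item What is $K_n(a)$, and which sequences attain it?
\item How quickly does the improvement disappear as $n$ grows?
\item What happens to Chebyshev's inequality?
\end{enumerate}

The answer to the first uses the triangular numbers $T(m)=m(m+1)/2$. Let $\phi$ be the function on $[0,\infty)$ that has $\phi(T(m))=m$ for $m=0,1,2,\ldots$ and is linear in between.

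\begin{thm}\label{exact}
Let $n$ and $a$ be positive integers. For real $K\ge a$ and $y\in\{1,\ldots,a\}$, set
\begin{equation}\label{rec}
C_0(y)=K,\qquad C_{k+1}(y)=\min\{K,\ \phi(C_k(1)+\cdots+C_k(y))\}.
\end{equation}
Then $\prob(S_n\ge a)\le\mean[S_n]/K$ holds for all conditionally decreasing sequences if and only if $C_n(a)=K$. Thus $K_n(a)$ is the largest $K$ with $C_n(a)=K$. For each $\mu\in(0,a/2]$, some conditionally decreasing sequence has $\mean[S_n]=\mu$ and $\prob(S_n\ge a)=\mu/K_n(a)$.
\end{thm}

For the second question, write $\phi^k$ for the $k$th iterate of $\phi$, and for $x\ge1$ let
\[
\Lambda(x)=\lim_{k\to\infty}2^k(\phi^k(x)-1).
\]
The limit is reached after finitely many steps. At $2,3,6,21,231$ the values of $\Lambda$ are $1,2,4,8,16$, and in general $\Lambda(x)$ is of order $\ln x$. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{asym}
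As $n\to\infty$, uniformly over integers $a\ge2$,
\[
K_n(a)=a+(1+o(1))\,\frac{a-1}{2^n}\left[\frac n2\,\Phi(-z)+\Lambda(a)\Phi(z)\right],
\qquad z=\frac{n-2\ln a}{\sqrt n}.
\]
For all $n\ge1$ and $a\ge2$, the ratio of $K_n(a)-a$ to $a2^{-n}\min\{n,\ln a\}$ lies between two positive absolute constants.
\end{thm}

So some improvement survives any finite number of stages, but it decays geometrically. For fixed $a$, the gain is asymptotic to $(a-1)\Lambda(a)2^{-n}$. For large $a$, the bracket rises from about $\ln a$ to $\Lambda(a)\ge1.4\ln a$ as $n$ crosses a window of width of order $\sqrt{\ln a}$ around $2\ln a$. This transition is an effect of the lattice. For continuous decreasing densities, it is shown at the end of Section 3 that the best factor $c_n$ in Markov's inequality has $1-c_n\sim n2^{-n-1}$.

The third question needs some centering, because a point mass is unimodal and so an uncentered second step could move the sum anywhere. Consider square integrable integer valued martingales $0=M_0,M_1,\ldots,M_n$ where each increment has a unimodal density conditional on the past. The modes are arbitrary and no symmetry is assumed. Let $Q_n(a)$ be the largest $Q$ such that $\prob(|M_n|\ge a)\le\var(M_n)/Q$ for all of them.

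\begin{thm}\label{cheb}
For integers $a\ge2$, let
\[
\rho(a)=\sum_{s=1}^{a-1}\min\left\{\frac{2s}{a(a+1)},\ \frac{2(a-s)}{a(2a+1)}\right\}.
\]
Then $1/5\le\rho(a)<1/3$, $\rho(a)\to1/3$ as $a\to\infty$, and for all $n\ge2$,
\[
1+\frac{\rho(a)^n}{300}\le\frac{Q_n(a)}{a^2}\le1+8\rho(a)^n.
\]
\end{thm}

The rate $\rho(a)$ is exact for every $a$. The constants $1/300$ and $8$ have not been optimized.

The proofs use several standard tools. Writing a decreasing or unimodal density as a mixture of uniforms is due to Khinchine (1938), and the discrete decreasing case is Lemma 6 of (Huber 2021). Treating an extremal problem for adapted sequences by backward induction is the method of Dubins and Savage (1965). The sign change argument in Lemma \ref{mode} follows Karlin and Novikoff (1963).

Control problems close to the one in Section 2 arise in lot sizing. Anily (1995) studies uniform yields when runs are repeated until a demand is met, and Guu and Zhang (2003) limit the number of runs for interrupted geometric yields. Sharp tail bounds for adapted sums are also known when the summands are bounded rather than restricted in shape (arXiv:2612.33035). The constants $K_n(a)$ and $Q_n(a)$ do not appear to have been studied for $n\ge2$.

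\section{Proof of Theorem 1}

The line $x\mapsto m/2+x/(m+1)$ passes through $(T(m),m)$ and $(T(m+1),m+1)$. These slopes decrease with $m$, so $\phi$ is concave and
\begin{equation}\label{lines}
\phi(x)=\min_{m\in\{0,1,\ldots\}}\left\{\frac m2+\frac{x}{m+1}\right\}.
\end{equation}
When $x\ge T(y)$ for an integer $y$, the minimum is attained at some $m\ge y$. Extend $T$ linearly between integers, so that $T=\phi^{-1}$. Then for $x>0$,
\begin{equation}\label{basic}
0\le T(x)-\frac{x(x+1)}2\le\frac18,\qquad \phi(x)\le\min\left\{x,\frac{1+x}2\right\},\qquad \phi(x)<\sqrt{2x}.
\end{equation}

The proof has three steps.
\begin{enumerate}
\item[1)] It is enough to use a uniform at each stage.
\item[2)] That uniform can be taken to be either the point mass at $0$, or long enough to reach $a$.
\item[3)] Optimizing its length gives \eqref{rec}.
\end{enumerate}

Fix $K\ge a$. For integers $y\le a$, which represent the distance left to travel, set
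\begin{equation}\label{bell}
L_0(y)=K\,\ind(y\ge1)-y,\qquad L_{k+1}(y)=\min_{m\ge0}\frac1{m+1}\sum_{i=0}^mL_k(y-i).
\end{equation}
By induction, $0\le L_{k+1}\le L_k$, and $L_k(y)=-y$ for $y\le0$. The averages therefore tend to infinity with $m$, and the minimum is attained. The reason for this choice of $L_0$ is that
\begin{equation}\label{lagr}
\mean[L_0(a-S_n)]=K-a+\mean[S_n]-K\,\prob(S_n\ge a).
\end{equation}

\begin{lemma}\label{dp}
The minimum of $\mean[L_0(a-S_n)]$ over conditionally decreasing sequences is $L_n(a)$.
\end{lemma}

\begin{proof}
A decreasing density $p$ is the mixture of the uniforms over $\{0,\ldots,m\}$ with weights $(m+1)(p_m-p_{m+1})$. Hence
\[
\mean[L_{n-k}(a-S_k)\mid\mathcal F_{k-1}]\ge L_{n-k+1}(a-S_{k-1}).
\]
Equality holds when $X_k$ is conditionally uniform over $\{0,\ldots,m\}$ for a minimizing $m$ in \eqref{bell}. Take expectations and combine these for $k=1,\ldots,n$.
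\end{proof}

A function on consecutive integers is unimodal exactly when each set on which it is at least a given value is an interval.

\begin{lemma}\label{long}
Each $L_k$ is unimodal over $\{0,\ldots,a\}$. For $1\le y\le a$, the minimum in \eqref{bell} is attained at $m=0$ or at some $m\ge y$.
\end{lemma}

\begin{proof}
The function $L_0$ is unimodal over $\{0,\ldots,a\}$. Suppose $L_k$ is too. Let $0\le y_1<y<y_2\le a$, with $L_{k+1}(y_1)\ge t$ and $L_{k+1}(y_2)\ge t$. Since $L_k\ge L_{k+1}$, unimodality gives $L_k\ge t$ over $\{y_1,\ldots,y_2\}$. An interval ending at $y$ either lies in this set, or consists of an interval ending at $y_1$ followed by points of this set. In both cases the average of $L_k$ is at least $t$. So $L_{k+1}(y)\ge t$, and $L_{k+1}$ is unimodal.

Next suppose $0<m<y$ gives an average $t<L_k(y)$. Then $L_k(j)<t$ for some $j\in\{y-m,\ldots,y-1\}$, and unimodality gives $L_k<t$ over $\{0,\ldots,j\}$. Extending the interval down to $0$ lowers the average, so $m$ is not a minimizer.
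\end{proof}

\begin{lemma}\label{ident}
For $1\le y\le a$, $L_k(y)=C_k(y)-y$. In particular, $y\le C_{k+1}(y)\le C_k(y)\le K$.
\end{lemma}

\begin{proof}
This is true for $k=0$. Suppose it is true up to $k$, and put $x_k=C_k(1)+\cdots+C_k(y)\ge T(y)$. Since $L_k(j)+j=0$ for $j\le0$, for $m\ge y$ the average in \eqref{bell} equals $x_k/(m+1)+m/2-y$. Lemma \ref{long} and \eqref{lines} give
\[
L_{k+1}(y)+y=\min\{C_k(y),\phi(x_k)\}.
\]
For $k=0$ this is $C_1(y)$. For $k\ge1$ it is $C_{k+1}(y)$, because $C_k(y)=\min\{K,\phi(x_{k-1})\}$ and $x_k\le x_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By \eqref{lagr} and Lemmas \ref{dp} and \ref{ident}, the minimum of $\mean[S_n]-K\,\prob(S_n\ge a)$ is $C_n(a)-K\le0$. This gives the criterion.

Let $G(K)=\phi(C_{n-1}(1)+\cdots+C_{n-1}(a))$, a continuous function of $K$. The criterion says that $G(K)\ge K$ at $K=K_n(a)$ and that $G(K)<K$ for larger $K$. Hence $G(K)=K$ at $K=K_n(a)$.

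For this $K$, the first stage of the minimizer in Lemma \ref{dp} can therefore be taken uniform over $\{0,\ldots,m\}$ with $m\ge a$. The resulting sequence has $K\,\prob(S_n\ge a)=\mean[S_n]\ge a/2$. Replace the whole sequence by zeros on an independent event placed in $\mathcal F_0$. This scales the mean and the tail by the same factor, and gives any mean in $(0,a/2]$.
\end{proof}

At $K=K_n(a)$, Lemma \ref{ident} also gives $C_{n-1}(a)=K$. Since $T(K)-K=T(K-1)$, the equation $G(K)=K$ becomes
\begin{equation}\label{fixed}
K-1=\phi(C_{n-1}(1)+\cdots+C_{n-1}(a-1)).
\end{equation}
For $a=2$, where $K\le3$, this reads $K-1=\phi^n(K)=1+2^{-n}(K-1)$. So
\[
K_n(2)=2+\frac1{2^n-1}.
\]
In the opening problem the bound is $(7/6)/(7/3)=1/2$, which is the exact probability.

\section{Proof of Theorem 2}

In this section $a\ge2$, $K=K_n(a)$, and every $O(\cdot)$ and $o(\cdot)$ is uniform in $a$. Define
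\[
R_k(y)=\frac{C_k(y)}y\ge1,\qquad \Pi f(y)=\sum_{j=1}^y\frac{j}{T(y)}f(j),\qquad \psi_y(x)=\frac{\phi(T(y)x)}y,\qquad r=\frac{K-1}{a-1}.
\]
Then $\Pi$ is a Markov kernel, $K-a=(a-1)(r-1)$, and \eqref{rec} and \eqref{fixed} become
\begin{equation}\label{norm}
R_{k+1}(y)=\min\{K/y,\ \psi_y(\Pi R_k(y))\},\qquad r=\psi_{a-1}(\Pi R_{n-1}(a-1)).
\end{equation}

The idea is that after $O(\ln n)$ steps, the recursion for $R_k-1$ is close to the linear map $\Pi/2$. The two terms in the theorem correspond to whether the chain with kernel $\Pi$ has reached its absorbing state $1$. The first lemma collects what is needed about that state.

\begin{lemma}\label{lam}
The function $\Lambda$ is well defined, increasing and concave, with $\Lambda(1)=0$ and $\Lambda(2)=1$. For $x\ge2$, $(\ln x)/2\le\Lambda(x)\le10\ln x$, and $\phi^k(x)-1=2^{-k}\Lambda(x)$ whenever $2^k\ge5\ln x$. For $x\ge21$, $\Lambda(x)\ge1.4\ln x$.
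\end{lemma}

\begin{proof}
For $x\ge1$, $0\le\phi(x)-1\le(x-1)/2$, with equality on the right when $x\le3$. So $2^k(\phi^k(x)-1)$ decreases in $k$ and is constant once $\phi^k(x)\le3$. Each term is increasing and concave in $x$, and hence so is the limit.

Let $\tau_0=2$ and $\tau_{k+1}=T(\tau_k)$, so that $\phi^k(\tau_k)=2$ and $\Lambda(\tau_k)=2^k$. From $\tau_1=3$ and $\tau_k^2/2\le\tau_{k+1}\le\tau_k^2$, it follows that $2^k/5\le\ln\tau_k\le2^k$. Placing $x$ between $\tau_k$ and $\tau_{k+1}$ gives the two bounds. If $2^k\ge5\ln x$, then $x\le\tau_k$ and $\phi^k(x)\le2$. Finally, $\tau_3=21$ and $\tau_4=231<e^{5.5}$, so $\ln\tau_{k+1}\le5.5\cdot2^{k-3}\le2^k/1.4$ for $k\ge3$.
\end{proof}

\begin{lemma}\label{psi}
For real $x\ge1$ and integer $y\ge1$, $\sqrt x\le\psi_y(x)\le\phi(x)$.
\end{lemma}

\begin{proof}
For $m\ge y$,
\[
\frac m2+\frac{T(y)x}{m+1}\ge\frac m2+\frac{y^2x}{2m}\ge y\sqrt x,
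\]
which gives the lower bound. The upper bound is an equality for $y=1$. For $x\le3$, taking $m=y$ in \eqref{lines} gives $\psi_y(x)\le(1+x)/2=\phi(x)$. Otherwise $y\ge2$ and $u=\phi(x)\ge2$, so by \eqref{basic},
\[
T(uy)-T(u)T(y)\ge\frac{uy(u-1)(y-1)}4-\frac{y(y+1)}{16}\ge0.
\]
Applying $\phi$ gives $\phi(xT(y))\le uy$.
\end{proof}

Combining this with \eqref{basic}, \eqref{norm} and Jensen's inequality yields two linear estimates:
\begin{equation}\label{linear}
R_{k+1}-1\le\tfrac12\Pi(R_k-1),\qquad \ln R_{k+1}\ge\tfrac12\,\ind(C_{k+1}<K)\,\Pi\ln R_k.
\end{equation}
The next lemma controls the first few steps, and shows that the indicator is rarely zero.

\begin{lemma}\label{Rb}
Let $k\ge0$ and $1\le y\le a$.
\begin{enumerate}
\item[(a)] $R_k(y)\le\phi^k(K)$, with equality at $y=1$.
\item[(b)] $0\le2^k\ln R_k(y)-\ln(K/y)\le(k+1)/2+k2^k/y$.
\item[(c)] If $k\ge1$ and $C_k(y)=K$, then $y>a/2$ and $a-y\le3a2^{-k/2}$.
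\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction from \eqref{norm} and Lemma \ref{psi}. So does $R_k(y)\ge(K/y)^{2^{-k}}$, because $\Pi$ only averages over $j\le y$. This is the lower bound in (b).

For the upper bound, let $\theta_k=1-2^{-k}$, $b_0=1$ and $b_{k+1}=\sqrt{b_k/\theta_{k+1}}$. Then
\[
C_k(y)\le b_kK^{2^{-k}}(y+k)^{\theta_k}.
\]
The induction step uses $\phi(x)\le\sqrt{2x}$ and $\sum_{j=1}^y(j+k)^{\theta_k}\le(y+k+1)^{2\theta_{k+1}}/(2\theta_{k+1})$. Since $-\ln(1-x)\le x+x^2$ on $[0,1/2]$,
\[
2^{k+1}\ln b_k=-\sum_{i=1}^k2^i\ln(1-2^{-i})\le k+1.
\]
Taking logarithms in the bound for $C_k(y)$ gives (b).

In (c), $K\le C_1(y)<\sqrt{2Ky}$, so $y>K/2\ge a/2$. For $f(j)=j^{-1/2}$, the Cauchy--Schwarz inequality gives $\Pi f(j)\le\sqrt{2/(j+1)}\le\sqrt2f(j)$. Start from $R_1\le\sqrt{2K}f$ and apply \eqref{linear} to get
\[
R_k(y)-1\le2^{-(k-1)/2}\sqrt{2K/y}\le3\cdot2^{-k/2}.
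\]
Now use $a-y\le K-y=y(R_k(y)-1)$.
\end{proof}

From here on, $n$ is large, $k=\lceil2\log_2n\rceil$ and $N=n-k$. Let $J_0\ge J_1\ge\cdots$ be the Markov chain with kernel $\Pi$ and $J_0=a-1$. Let $A$ be the event that $C_{n-i}(J_i)<K$ for all $1\le i<N$.

\begin{lemma}\label{chain}
The chain has the following properties.
\begin{enumerate}
\item[(a)] $\mean[J_i-1]\le a(2/3)^i$.
\item[(b)] $\prob(A^c)\le6\cdot2^{-n/4}+4(2/3)^{n/2}$.
\item[(c)] $\prob(J_N=1)=\Phi(z)+o(1)$ and $\prob(J_N>n^3)=\Phi(-z)+o(1)$.
\item[(d)] $\mean\left[\,|\ln(K/J_N)-n/2|\;\ind(J_N>n^3)\right]=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\mean[J_{i+1}-1\mid J_i]=(2/3)(J_i-1)$.

For (b), use Lemma \ref{Rb}(c). A failure of $A$ at some $i\le n/2$ forces $1\le a-J_1\le3a2^{-n/4}$. Each value of $J_1$ has probability at most $2/a$, which gives the first term. A failure at some $i>n/2$ forces $J_{\lceil n/2\rceil}>a/2$, and hence $J_{\lceil n/2\rceil}-1>a/4$. Part (a) gives the second term.

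For the rest, build the chain from independent uniforms $U_i$ over $(0,1)$. Given $J_{i-1}=y$, let $J_i$ be the least positive integer $j$ with $T(j)\ge U_iT(y)$. For this $j$,
\[
\frac{(j-1)^2}{y^2}\le\frac{T(j-1)}{T(y)}<U_i\le\frac{T(j)}{T(y)}\le\frac{(j+1)^2}{y^2},
\]
so $|J_i-\sqrt{U_i}J_{i-1}|\le1$. With $\Gamma_i=-\frac12\ln(U_1\cdots U_i)$, it follows that
\begin{equation}\label{couple}
|J_i-(a-1)e^{-\Gamma_i}|\le i.
\end{equation}
The variable $\Gamma_i$ is a sum of $i$ independent exponentials of mean $1/2$. Distribution functions converge uniformly in the central limit theorem, so
\[
\prob(\Gamma_i<\ln a+c)=\Phi(-z)+o(1)\qquad\text{whenever } |i-n|+|c|=O(\ln n).
\]

By \eqref{couple}, $J_N>n^3$ if $\Gamma_N<\ln(a-1)-\ln(2n^3)$. Thus $\prob(J_N>n^3)\ge\Phi(-z)-o(1)$. Next take $i=N-\lceil5\ln n\rceil$. If $\Gamma_i\ge\ln(a-1)$, then $J_i-1\le n$, and the conditional probability that $J_N>1$ is at most $n(2/3)^{5\ln n}\le1/n$. Thus $\prob(J_N=1)\ge\Phi(z)-o(1)$. The two events are disjoint, so (c) follows.

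Finally, $1\le K/(a-1)\le3$. So on the event $J_N>n^3$, \eqref{couple} gives $\ln(K/J_N)=\Gamma_N+O(1)$. Since $\mean|\Gamma_N-n/2|=O(\sqrt n)$, (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
Let $B=(n/2)\Phi(-z)+\Lambda(a)\Phi(z)$. The first claim is that $2^n(r-1)\sim B$. By \eqref{norm} and Lemma \ref{psi},
\[
\tfrac12\mean[\ln R_{n-1}(J_1)]\le\ln r\le r-1\le\tfrac12\mean[R_{n-1}(J_1)-1].
\]
Put $h=2^k\ln R_k\ge0$. Applying \eqref{linear} another $N-1$ times gives
\begin{equation}\label{sandwich}
\mean[h(J_N)\ind(A)]\le2^n(r-1)\le\mean[2^k(R_k(J_N)-1)].
\end{equation}
By Lemma \ref{Rb}(b),
\begin{equation}\label{far}
h(y)=\ln(K/y)+O(\ln n)\qquad\text{for }y>n^3.
\end{equation}

Suppose first that $\ln a\le n$. Then $2^k\ge n^2\ge5\ln K$, so Lemmas \ref{lam} and \ref{Rb}(a) give
\[
0\le2^k(R_k(y)-1)\le\Lambda(K)=O(n),
\]
and the value $\Lambda(K)$ is taken at $y=1$. Hence $R_k-1=O(1/n)$ and $h=(1+o(1))2^k(R_k-1)=O(n)$. By \eqref{sandwich} and Lemma \ref{chain}(b),
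\[
2^n(r-1)=(1+o(1))\mean[h(J_N)]+o(1).
\]
In particular $r\to1$. Concavity gives $\Lambda(a)\le\Lambda(K)\le r\Lambda(a)$, so $h(1)\sim\Lambda(a)\ge1$. These estimates settle the first two of three cases.

\emph{Case 1: $\ln a\le n/4$.} Since $\ln(3/2)>1/4$, Lemma \ref{chain}(a) makes $\prob(J_N>1)$ exponentially small in $n$. So $\mean[h(J_N)]\sim\Lambda(a)$. Also $z\ge\sqrt n/2$, so $B\sim\Lambda(a)$.

\emph{Case 2: $n/4<\ln a\le n$.} By Lemma \ref{chain}(c), the event $1<J_N\le n^3$ contributes $o(n)$ to $\mean[h(J_N)]$. Parts (c) and (d) with \eqref{far} then give $\mean[h(J_N)]=B+o(n)$. This suffices because $B\ge\min\{n/2,\Lambda(a)\}\ge n/8$.

\emph{Case 3: $\ln a>n$.} Here $z\le-(\ln a)/\sqrt n$, so $\Phi(z)\le a^{-1/2}$ and $B\sim n/2$. The left side of \eqref{sandwich} is at least $n/2-o(n)$, by \eqref{far} and Lemma \ref{chain}. For the other direction, apply Lemma \ref{Rb}(b) to $R_n(a)=K/a$:
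\[
(2^n-1)\ln(K/a)\le\frac{n+1}2+\frac{n2^n}a=\frac n2+O(1).
\]
Hence $2^n(r-1)\sim n/2$.

This proves the first claim. In each case $B$ is of order $\min\{n,\ln a\}$, which gives the second claim for $n$ at least some absolute $n_0$. For $n<n_0$, it follows from $K_{n_0}(a)\le K_n(a)\le2a-1$.
\end{proof}

The continuous case is a limit of the discrete one. Let $c_n$ be the smallest constant such that $\prob(S_n\ge t)\le c_n\mean[S_n]/t$ for all $t>0$, whenever each $X_i$ has a decreasing conditional Lebesgue density on $(0,\infty)$. Then
\[
\frac{a}{a+n}\cdot\frac a{K_n(a)}\le c_n\le\frac{a+n}{K_n(a)}.
\]
For the left side, add independent uniforms over $[0,1]$ to the terms of the example in Theorem \ref{exact} with mean $a/2$. For the right side, the variables $\lfloor(a+n)X_i/t\rfloor$ are conditionally decreasing, and their sum is at least $a$ when $S_n\ge t$. Therefore $c_n=\lim_{a\to\infty}a/K_n(a)$, and the uniformity in Theorem \ref{asym} gives $1-c_n\sim n2^{-n-1}$.

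\section{Proof of Theorem 3}

Fix $a\ge2$ and write
\[
\alpha=\frac1{T(a)},\qquad \beta=\frac2{T(2a)},\qquad t(s)=\min\{\alpha|s|,\ \beta(a-|s|)\}\quad\text{for }|s|\le a.
\]
Then $\rho=\rho(a)=\sum_{s=0}^at(s)$. Over $[0,a]$, the graph of $t$ bounds a triangle of area $a/(3a+2)$. The sum is the trapezoid rule for this area, and is exact except on the cell containing the peak. So
\[
\frac a{3a+2}-\frac{\alpha+\beta}8\le\rho\le\frac a{3a+2}.
\]
The left side exceeds $1/5$ for $a\ge3$, and $\rho(2)=1/5$. This proves the claims about $\rho$. Next comes the example that limits any improvement.

\begin{lemma}\label{example}
For $n\ge2$, $Q_n(a)\le a^2/(1-\rho^{n-1})\le a^2(1+8\rho^n)$.
\end{lemma}

\begin{proof}
Let $M_1$ be uniform over $\{-a,\ldots,a\}$, and make $-a$, $0$ and $a$ absorbing. From $0<s<a$, move as follows, and use the mirror image for negative $s$.

If $\alpha s\le\beta(a-s)$, which implies $s\le a/2$, move to a uniform point of $\{0,\ldots,a\}$ with probability $2s/a$, and to $0$ otherwise. If $\alpha s>\beta(a-s)$, move to a uniform point of $\{-a,\ldots,a\}$ with probability $1-s/a$, and to $a$ otherwise.

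Both distributions are unimodal with mean $s$. Under the chosen one, the absolute value of the new state equals each of $1,\ldots,a-1$ with probability $t(s)$. By induction, $\prob(|M_n|=j)=\rho^{n-1}\cdot2/(2a+1)$ for $0<j<a$. Hence
\[
\var(M_n)-a^2\prob(|M_n|\ge a)=\rho^{n-1}\mean[M_1^2\ind(|M_1|<a)]\le\rho^{n-1}\var(M_n).
\]
This is the first inequality. The second uses $1/5\le\rho\le1/3$.
\end{proof}

The matching bound comes from a perturbation of $t$ that shrinks by a factor of about $\rho$ at each step. Two preliminary lemmas are needed. The first moves the mode out of an interval of concavity.

\begin{lemma}\label{mode}
Let $p$ be a unimodal density on the integers with finite mean and a mode strictly between the integers $l$ and $a$. Let $w$ be concave over $I=\{l,\ldots,a\}$. Then some unimodal density $q$ has mode $l$ or $a$, has the same mean as $p$, agrees with $p$ outside $I$, and satisfies $\sum_{s\in I}q_sw(s)\le\sum_{s\in I}p_sw(s)$.
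\end{lemma}

\begin{proof}
By reflection, suppose the mean of $p$ conditioned on $I$ is at least $(l+a)/2$. Over $I$, let $q$ be a constant plus a nonnegative extra mass at $a$, chosen to match the mass and first moment of $p$ there. Put $d=p-q$, and suppose $d\ne0$, since otherwise there is nothing to prove.

The points of $I$ where $p$ exceeds the constant form an interval. The set where $d>0$ is this interval, possibly with $a$ removed, so it has the form $\{i,\ldots,j\}$. It contains neither endpoint of $I$. For if $i=l$, then $\sum d_s(s-j-1/2)<0$, although $d$ is orthogonal to affine functions. The case $j=a$ is the same. Therefore $q_l\ge p_l\ge p_{l-1}$ and $q_a\ge p_a\ge p_{a+1}$, so $q$ is unimodal with mode $a$.

Let $f$ be the affine function agreeing with $w$ at $i-1$ and $j+1$. By concavity, $d_s(w(s)-f(s))\ge0$ for all $s\in I$. Summing gives $\sum d_sw(s)\ge0$.
\end{proof}

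\begin{lemma}\label{tent}
For every integer $b\in[-a,a]$, $\sum_{s=b}^a[t(s)-\rho\beta(a-s)]\ge0$.
\end{lemma}

\begin{proof}
The claim is that $\sum_{s=b}^at(s)\ge\rho\beta T(a-b)$. The ratio $t(s)/(a-s)$ increases on $[0,a)$. So for $b\ge0$ the sum is at least $\rho T(a-b)/T(a)$, which suffices because $\alpha>\beta$.

Now let $b=-x<0$. The ratio $t(s)/s$ decreases on $(0,a]$, so the sum is at least $\rho(1+\alpha T(x))$. On the integers, $1+\alpha T(x)-\beta T(a+x)$ is a convex quadratic. It equals $0$ at $x=a$ and $2/((a+1)(2a+1))$ at $x=a-1$. So it is nonnegative for all $x\in\{1,\ldots,a\}$.
\end{proof}

Fix $\delta>0$. For $0<\epsilon\le1/40$, put $\sigma=\epsilon a^3\alpha$ and $\eta=\epsilon a^3\beta$, so that
\[
\sigma\le2\epsilon a,\qquad \tfrac45\epsilon a\le\eta\le\epsilon a,\qquad \eta\le\tfrac35\sigma.
\]
On the integers, define the convex functions
\[
H(s)=\sum_{j=1}^{|s|}\min\{2j-1,\sigma\},\qquad v(s)=2a(|s|-a)-\delta a^2.
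\]
Let $l$ be the number of positive integers $j$ with $2j-1<\sigma$. Then $l\le\sigma<a$, $H$ is affine for $s\ge l$, and
\[
\sigma|s|-\sigma^2/4\le H(s)\le\min\{s^2,\sigma|s|\}.
\]
Finally, set
\[
w_\epsilon(s)=\begin{cases}\min\{H(s),\ \eta(a-|s|)-\delta a^2\},&|s|\le a,\\ v(s),&|s|\ge a.\end{cases}
\]
The two formulas agree at $|s|=a$. The function $w_\epsilon$ is even, is concave over $\{l,\ldots,a\}$, and satisfies
\begin{equation}\label{minor}
w_\epsilon(s)\le s^2-(1+\delta)a^2\ind(|s|\ge a).
\end{equation}

\begin{lemma}\label{step}
Suppose $2\delta\le\epsilon\le1/40$ and $\epsilon'=\rho\epsilon-3\epsilon^2-\delta>0$. If $Y$ is integer valued with a unimodal density and an integer mean, then $\mean[w_\epsilon(Y)]\ge w_{\epsilon'}(\mean[Y])$.
\end{lemma}

\begin{proof}
Let $\sigma'$, $\eta'$ and $H'$ correspond to $\epsilon'$, and note that $\epsilon'\le\epsilon/3$. By symmetry and Lemma \ref{mode}, assume $Y$ has a mode $m$ with $0\le m\le l$ or $m\ge a$.

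It is enough to find a convex $c\ge w_{\epsilon'}$ such that $g=w_\epsilon-c$ has a nonnegative sum over every finite interval containing $m$. Indeed, $Y$ is a mixture of uniforms over such intervals, and so
\[
\mean[w_\epsilon(Y)]\ge\mean[c(Y)]\ge c(\mean[Y])\ge w_{\epsilon'}(\mean[Y]).
\]
Both cases use the bound $\sum_{x\ge1}(u-ax)^+\le u^2/(2a)$ for $u\ge0$.

\emph{Case 1: $0\le m\le l$.} Take $c=\max\{H',v\}$. Then $g$ is even, $g\le0$ beyond $a$, and for $0\le s\le a$,
\[
g(s)=\min\{H(s)-H'(s),\ \eta(a-s)-\delta a^2-H'(s)\}.
\]
The first term is nonnegative. The second decreases in $s$, and at $s=l$ it is at least $\epsilon a^2[\frac45(1-2\epsilon)-\frac12-4\epsilon]>0$. So $g\ge0$ over $\{-l,\ldots,l\}$, and the sums $\sum_{l<s\le b}g(s)$ first rise and then fall as $b$ grows. An interval containing $m$ consists of a part of $\{-l,\ldots,l\}$ and at most two pieces with sums of this form. It therefore suffices to show $\sum_{s>l}g(s)\ge0$.

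For $0\le s\le a$, $w_\epsilon(s)\ge\epsilon a^3t(s)-\sigma^2/4-\delta a^2$ and $c(s)\le\sigma's$. Since $\sigma T(l)\le\sigma^3$,
\begin{align*}
\sum_{s=l+1}^ag(s)&\ge\epsilon a^3\rho-\sigma T(l)-a(\sigma^2/4+\delta a^2)-\sigma'T(a)\\
&\ge a^3(\rho\epsilon-8\epsilon^3-\epsilon^2-\delta-\epsilon')\ \ge\ \epsilon^2a^3.
\end{align*}
For $x\ge1$,
\[
-g(a+x)\le(\sigma'a+\delta a^2-(2a-\sigma')x)^+\le(\tfrac76\epsilon a^2-ax)^+.
\]
These terms total at most $(49/72)\epsilon^2a^3$, which completes this case.

\emph{Case 2: $m\ge a$.} Take $c(s)=\max\{\eta'(a-s)-\delta a^2,\ v(s)\}$. Then $g(s)=0$ for $s\ge a$, so it suffices to show $\sum_{s=b}^ag(s)\ge0$ for all $b\le a$. For $|s|\le a$,
\[
g(s)=\min\{H(s)+\delta a^2,\ \eta(a-|s|)\}-\eta'(a-s).
\]
If $s>a/2$, then $H(s)\ge\sigma a(1-\epsilon)/2\ge\eta(a-s)$, so the minimum is at least $\epsilon a^3t(s)$. If $s\le a/2$, the minimum falls short of $\epsilon a^3t(s)$ by at most
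\[
\frac{\sigma^2}4\le\frac{\sigma^2}{2a}(a-s)=\frac{2\epsilon^2a^3}{(a+1)^2}(a-s)\le2\epsilon^2a^3\beta(a-s).
\]
Since $\epsilon'\le\rho\epsilon-3\epsilon^2$, it follows that for $|s|\le a$,
\[
g(s)\ge\epsilon a^3[t(s)-\rho\beta(a-s)]+\epsilon^2a^3\beta(a-s).
\]
By Lemma \ref{tent}, the required sum is nonnegative for $b\ge-a$, and is at least $2\epsilon^2a^3$ at $b=-a$. For $x\ge1$,
\[
-g(-a-x)=(2a\eta'-(2a-\eta')x)^+\le(\tfrac23\epsilon a^2-ax)^+.
\]
These terms total at most $(2/9)\epsilon^2a^3$, so the sum is also nonnegative for $b<-a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheb}]
The upper bound is Lemma \ref{example}. For the lower bound, take $\delta=\rho^n/300$, $\epsilon_0=1/40$ and $\epsilon_{k+1}=\rho\epsilon_k-3\epsilon_k^2-\delta$. The numbers $e_k=\rho^{-k}\epsilon_k$ satisfy
\[
e_{k+1}=e_k-3\rho^{k-1}e_k^2-\delta\rho^{-k-1}.
\]
By induction, for $k\le n$,
\[
\frac1{40}\ge e_k\ge\frac1{40}-\frac{3}{1600\rho(1-\rho)}-\frac1{300(1-\rho)}\ge\frac1{40}-\frac1{80}-\frac1{200}=\frac3{400}.
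\]
Hence $2\delta\le\epsilon_k\le1/40$ for all $k\le n$. In particular $w_{\epsilon_n}(0)=0$. Apply \eqref{minor}, and then Lemma \ref{step} conditionally at each stage:
\[
\var(M_n)-(1+\delta)a^2\prob(|M_n|\ge a)\ge\mean[w_{\epsilon_0}(M_n)]\ge\mean[w_{\epsilon_1}(M_{n-1})]\ge\cdots\ge w_{\epsilon_n}(0)=0.
\]
So $Q_n(a)\ge(1+\delta)a^2$.
\end{proof}

\bigskip

Anily, S. 1995. ``Single-Machine Lot-Sizing with Uniform Yields and Rigid Demands: Robustness of the Optimal Solution.'' \emph{IIE Transactions} 27: 625--33.

Dubins, L. E., and L. J. Savage. 1965. \emph{How to Gamble If You Must: Inequalities for Stochastic Processes}. McGraw-Hill.

Gauss, C. F. 1823. \emph{Theoria Combinationis Observationum Erroribus Minimis Obnoxiae}. G\"ottingen: Dieterich.

Grechuk, B., and M. Zabarankin. 2026. ``Sharp Chebyshev Inequalities for Log-Concave Densities and Distribution Functions.'' arXiv:2612.03524.

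Guu, S.-M., and A. X. Zhang. 2003. ``The Finite Multiple Lot Sizing Problem with Interrupted Geometric Yield and Holding Costs.'' \emph{European Journal of Operational Research} 145: 635--44.

Huber, M. 2019. ``Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing.'' \emph{American Mathematical Monthly} 126 (10): 915--27.

Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

Ion, R. A., C. A. J. Klaassen, and E. R. van den Heuvel. 2022. ``Sharp Inequalities of Bienaym\'e--Chebyshev and Gau\ss{} Type for Possibly Asymmetric Intervals Around the Mean.'' arXiv:2208.08813.

Karlin, S., and A. Novikoff. 1963. ``Generalized Convex Inequalities.'' \emph{Pacific Journal of Mathematics} 13: 1251--79.

Khinchine, A. Ya. 1938. ``On Unimodal Distributions.'' \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.} 2: 1--7.

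Pukelsheim, F. 1994. ``The Three Sigma Rule.'' \emph{The American Statistician} 48 (2): 88--91.

``Sharp Tail Bounds for Adapted Sums in Terms of Their Compensators.'' 2026. arXiv:2612.33035.

\end{document}
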